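# Prescribed Performance Formation Control in SE(3) Beyond Trees: Attitude Funnels Are Always Feasible up to an Opening of Order One over Tree-Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance control of rigid-body formations is known to work from almost all initial attitudes when the sensing graph is a tree. We determine what remains true on an arbitrary static, undirected, connected graph. Each edge carries its own funnel for the relative attitude error. The *capture angle* is the largest opening below which every such specification can be met from every initial attitude that respects it. We prove that it lies between $2\pi/(3\tau)$ and $C/\tau$, where $\tau$ is the tree-length of the graph and $C$ is a universal constant. Below the first bound, a decentralized, communication-free, model-free protocol for fully actuated bodies meets the specification. It also enforces relative position funnels that are not too narrow compared with the attitude funnels. Above the second bound, some exponential funnel cannot be met by any continuous motion from an open set of initial attitudes. The proof uses a planar net of strings that cannot be slipped off the three-sphere. We also find the exact set of admissible initial attitudes for sufficiently tightening funnels on chordal graphs and, when all edges share one funnel, on grids.

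## 1 Introduction

Prescribed performance control [2] and funnel control [3] keep an error inside a time-varying bound without a model of the plant. In a multi-agent system the errors live on the edges of a sensing graph, and the question arises of which graphs allow all bounds to be enforced at once. For synchronization in Euclidean space, every connected undirected graph does [4]. For distance-based formations, guarantees are available on trees and near rigid frameworks [5, 6].

For rigid bodies, Verginis, Nikou and Dimarogonas [1] proved that on a tree any attitude funnels opening to less than $\pi$ can be enforced, despite unknown dynamics. The tree assumption persists in recent global results on pose synchronization [7]. On general graphs, the standard convergence results are local or confine the whole team to a convex ball [8, 9]. A bound on the errors between neighbors ensures such confinement only if it is of order one over the diameter. The almost global law of [10] imposes no transient bounds on the edges.

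Cycles are a real obstacle. Attitudes that wind around a cycle can prevent synchronization [11], and Niu [12] determined when winding is the only obstruction for the gradient flow on a ring. These results leave open how large the funnels may be on a given graph, and whether a better controller could enlarge them.

This paper answers both questions up to a constant factor. The relevant parameter is the tree-length $\tau$ [13], which measures how far the graph metric is from that of a tree. For static, undirected, connected graphs we prove the following.

1. If the attitude funnels open to less than $2\pi/(3\tau)$, a decentralized, model-free protocol enforces them from every initial state inside. The threshold does not depend on the number of agents, the degrees or the diameter. A rigid formation is reached with prescribed performance, under a compatibility condition on the position funnels.
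2. If $C/\tau<\pi$, there are edge-dependent exponential funnels of opening at most $C/\tau$ that no continuous motion can meet from an open set of initial attitudes. Centralization, communication, switching and unbounded inputs do not help. Thus a family of graphs has a uniform capture angle if and only if it has bounded tree-length.
3. On chordal graphs, and on a class containing planar grids when all edges share one funnel, the protocol succeeds whenever any motion does, provided that the funnels eventually close below $2\pi/N$, where $N$ is the number of agents.
4. If angular velocities must be bounded uniformly over the initial attitudes, the range of openings covered by the protocol is exactly optimal on every graph, and $C$ can be replaced by $30$.

The attitude reference in our protocol is that of [1]. The analysis borrows Kron reduction [14], vertex folding [15] (see [16] for related arguments on oscillators), and prestress stability [17]. Nets holding the two-sphere are studied in [18]. On the three-sphere, no net is stable for a weighted length or energy [19], so our obstruction relies on constraining each edge separately. The step that places the net in a general graph follows ideas of [20, 21], where grid-like structure is extracted from cycles generated by short cycles.

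## 2 Notation and Preliminaries

We write $S(x)y=x\times y$ for $x,y\in\mathbb R^3$. The unit quaternions form the sphere $\mathbb S^3\subset\mathbb R^4$, with spherical distance $\angle$. For $R_i,R_j\in \mathbb{SO}(3)$, let $\theta_{ij}\in[0,\pi]$ be the rotation angle of $R_i^\top R_j$. This is a metric, and $\|R_i-R_j\|\le\theta_{ij}$. If $q_i,q_j\in\mathbb S^3$ represent $R_i,R_j$, then $\cos(\theta_{ij}/2)=|q_i\cdot q_j|$.

### 2.1 Prescribed Performance Control

A *performance function* is a bounded $C^1$ function on $\mathbb R_{\ge0}$ with bounded derivative and positive infimum. It is *exponential* if it equals $(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$ with $\rho_0>\rho_\infty>0$ and $l>0$.

### 2.2 Dynamical Systems

We use the standard fact that a maximal solution of a differential equation with continuous right-hand side is global if, on bounded time intervals, it stays in compact subsets of the domain. We also need the following estimate.

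**Lemma 1.** Let $\delta\in(0,1]$. For $k=1,\dots,K$, let $m_k>0$ be scalar and $a_k$ be vector $C^1$ functions on $[0,T)$. Put $w_k=\delta/m_k$ and $g=\sum_k w_ka_k$, and suppose that
$$|\dot m_k-a_k\cdot g|\le \Gamma,\qquad \|\dot a_k\|\le\Gamma(1+\|g\|),\qquad \sum_k w_k\le\Gamma(1+\|g\|).\tag{1}$$
Then $\|g(t)\|\le\max\{\|g(0)\|,\bar g\}$, where $\bar g$ depends only on $\Gamma$ and $K$. In particular, each $m_k$ is bounded away from zero.

*Proof.* Let $y_k=a_k\cdot g$. Since $\sum w_ky_k=\|g\|^2$, we have $\sum w_k^2y_k^2\ge\|g\|^4/K$. Moreover, $\dot w_ky_k=-w_k^2\dot m_ky_k/\delta\le w_k^2(\Gamma^2-y_k^2)/(2\delta)$. Hence
$$\frac{d}{dt}\frac{\|g\|^2}{2}\le\frac1{2\delta}\Big[\Gamma^4(1+\|g\|)^2-\frac{\|g\|^4}{K}\Big]+\Gamma^2(1+\|g\|)^2\|g\|.$$
For large $\|g\|$ the bracket is negative, so $\delta$ may be replaced by $1$. The quartic term then makes the right-hand side negative. ∎

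### 2.3 Graph Theory

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $N\ge2$ vertices, $K$ edges and graph distance $d$. Let $\ell$ be the length of its longest induced cycle, with $\ell=2$ for a tree. A graph is *chordal* if all its induced cycles are triangles. Every nonempty chordal graph has a vertex whose neighbors are pairwise adjacent.

The *tree-length* $\tau$ is the least integer such that $\mathcal G$ is contained in a chordal graph on $\mathcal N$ whose edges $ij$ all satisfy $d(i,j)\le\tau$. Equivalently, it is the least possible maximal bag diameter of a tree decomposition. Trees and chordal graphs have $\tau=1$.

Fix a root $s$ and put $h(x)=d(s,x)$. Two vertices of the same height $h_0$ belong to the same *cluster* if a path in $\{h\ge h_0\}$ joins them. The lower neighbors of a cluster lie in a single cluster, its *parent*. Each edge lies within a cluster or joins a cluster to its parent. Let $\Delta$ be the largest $d$-diameter of a cluster.

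**Proposition 1** (see [13]). $\ \tau\le\ell/2$ and $\Delta/3\le\tau\le\Delta+1$.

**Proposition 2** [22, 23]. For every planar graph $H$ there is $n\ge2$ with the following property. If a graph contains two families, each of $n$ disjoint connected subgraphs, and every member of one family meets every member of the other, then it has $H$ as a minor.

Indeed, such families force tree-width at least $n-1$ [23], and large tree-width forces any given planar minor [22].

A vertex $v$ *folds onto* $u\ne v$ if every neighbor of $v$ is equal or adjacent to $u$. A graph is *foldable* if repeated deletion of such vertices $v$ can reduce it to one vertex. This class contains the dismantlable graphs of [15] and the grids of Section 5.

## 3 Problem Formulation

Agent $i$ has pose $x_i=(p_i,R_i)\in\mathbb{SE}(3)$, body velocity $v_i=(v_{i,L},\omega_i)\in\mathbb R^6$, and dynamics
$$\dot p_i=R_iv_{i,L},\qquad \dot R_i=R_iS(\omega_i),\qquad M_i\dot v_i+f_i(x_i,v_i,t)=u_i.\tag{2}$$
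The constant positive definite matrix $M_i$ is unknown. So is the continuous function $f_i$, which collects Coriolis, gravity and disturbance terms. It is bounded for bounded $v_i$, uniformly in $(x_i,t)$.

Agent $i$ measures the relative poses of its neighbors in the fixed graph $\mathcal G$. It also measures $\tilde v_i=v_i+n_i(x_i,t)$, where the unknown noise $n_i$ is $C^1$ and is bounded together with its first derivatives.

The desired formation is a list of poses $(p_i^*,Q_i)$, to be attained up to a common rigid motion. Replacing $R_i$ by $R_iQ_i^\top$ is a constant change of body frame that preserves the form of (2), so we take $Q_i=I_3$. Orient each edge $k=(i,j)$ so that $h(i)\le h(j)$, and put
$$b_k=p_j^*-p_i^*,\qquad \theta_k=\theta_{ij},\qquad e_k=R_i^\top(p_j-p_i)-b_k .$$
Given performance functions $\rho_k$ and $\sigma_k$, the specification is
$$\text{(a)}\ \ \theta_k(t)<\rho_k(t),\qquad \text{(b)}\ \ \|e_k(t)\|<\sigma_k(t),\qquad\forall k,\ \forall t\ge0.\tag{3}$$
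We call $\rho=(\rho_k)$ an *attitude funnel*. Its *opening* $\bar\rho=\sup_{k,t}\rho_k(t)$ is always assumed to be less than $\pi$. The funnel is *common* if all $\rho_k$ coincide.

**Assumption 1.** With $\bar b=\max_k\|b_k\|$, there is $c_0>0$ such that
$$\sigma_k(t)\ge\Delta(\Delta+2)\,\bar b\,\max_{k'}\rho_{k'}(t)+c_0,\qquad\forall k,\ \forall t\ge0.$$

This holds automatically on trees. On any graph it allows arbitrary initial positions, by taking $\sigma_k(0)$ large. It also allows arbitrary steady-state accuracy, by taking $c_0$ and the limits of the $\rho_k$ small.

**Problem 1.** Design decentralized control laws, independent of $M_i,f_i,n_i$, such that if (3) holds at $t=0$, then every closed-loop solution is global, satisfies (3), and has bounded $v_i$ and $u_i$.

To compare with all other controllers, call $\rho$ *feasible from* $R(0)=(R_i(0))_{i\in\mathcal N}$ if some continuous motion starting there satisfies (3a).

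**Definition 1.** The *capture angle* $\alpha(\mathcal G)$ is the supremum of those $\alpha\le\pi$ for which every attitude funnel of opening less than $\alpha$ is feasible from every $R(0)$ with $\theta_k(0)<\rho_k(0)$ for all $k$.

## 4 Main Results

Let $\eta_{ij}=\frac12S^{-1}(R_i^\top R_j-R_j^\top R_i)$, which is $\sin\theta_{ij}$ times the axis of $R_i^\top R_j$. For $k=(i,j)$, define $a_k,a_k'\in\mathbb R^{3N}$ by their only nonzero blocks:
$$a_{k,i}=\eta_{ij},\quad a_{k,j}=\eta_{ji},\qquad a'_{k,i}=2e_k,\quad a'_{k,j}=-2R_j^\top R_ie_k.$$
The margins $m_k=\cos\theta_k-\cos\rho_k$ and $m_k'=\sigma_k^2-\|e_k\|^2$ are positive exactly when (3) holds. With stacked velocities $\omega$ and $v_L$, they satisfy
$$\dot m_k=a_k\cdot\omega+\dot\rho_k\sin\rho_k,\qquad \dot m_k'=a_k'\cdot v_L+2\sigma_k\dot\sigma_k+2e_k^\top S(\omega_i)b_k.\tag{4}$$
The protocol has two steps.

**Step I.** Choose $\delta\in(0,1]$ and define the reference velocities
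$$v_{i,\mathrm{des}}=(v_{i,L\mathrm{des}},\omega_{i,\mathrm{des}})=\delta\sum_{k\ni i}\Big(\frac{a'_{k,i}}{m'_k},\ \frac{a_{k,i}}{m_k}\Big).\tag{5}$$

**Step II.** Put $e_{v_i}=\tilde v_i-v_{i,\mathrm{des}}$. Choose $\gamma_i>0$ and a performance function $\rho_{v_i}$ with $\rho_{v_i}(0)>\|e_{v_i}(0)\|$, and apply
$$u_i=-\frac{\gamma_i\,e_{v_i}}{\rho_{v_i}(t)^2-\|e_{v_i}\|^2}.\tag{6}$$

**Remark 1 [Information used].** Agent $i$ needs only its own velocity, the relative poses of its neighbors and the data of its incident edges. Up to the gain, $\omega_{i,\mathrm{des}}$ is the reference of [1] with performance functions $1-\cos\rho_k$.

**Remark 2 [Shape and distances].** Unlike the distance errors of [1], the errors $e_k$ fix the shape of the formation. By (3b), the length of edge $k$ stays within $\sigma_k$ of $\|b_k\|$. This gives collision avoidance and connectivity maintenance between neighbors when $\sigma_k$ is small enough. We make no such claim for wide position funnels or for non-neighbors.

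Two notions govern the analysis. Both concern configurations $R$ with all $\theta_k<\pi$.

**Definition 2.** Choose quaternions $q_i$ representing $R_i$. The *sign* of a closed walk is the product of $\operatorname{sgn}(q_i\cdot q_j)$ over its edges. The configuration is *untwisted* if all closed walks have sign $+1$, and *twisted* otherwise.

Signs do not depend on the choice of quaternions and are locally constant in $R$. A configuration is untwisted exactly when it has a *positive lift*, meaning that $q_i\cdot q_j>0$ on all edges. Moreover,
$$\text{a closed walk whose angles sum to less than }2\pi\text{ has sign }+1.\tag{7}$$
Indeed, lifting the walk edge by edge gives a curve in $\mathbb S^3$ of length less than $\pi$, which cannot end at the antipode of its start.

**Definition 3.** A *stress* of $R$ is a nonzero $w\in\mathbb R^K_{\ge0}$ that vanishes on edges with $\theta_k=0$ and satisfies $\sum_kw_ka_k=0$. A configuration with a stress is *taut*. Let $\alpha_0(\mathcal G)$ be the infimum of $\max_k\theta_k$ over taut configurations, or $\pi$ if there are none.

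For a positive lift, $\eta_{ij}=2(q_i\cdot q_j)\operatorname{Im}(q_i^{-1}q_j)$. With $c_{ij}=c_{ji}=w_{ij}\,q_i\cdot q_j$, the stress equation therefore reads
$$\sum_jc_{ij}q_j=\lambda_iq_i\quad\text{for some }\lambda_i\in\mathbb R,\qquad\forall i.\tag{8}$$

### 4.1 Stability Analysis

**Theorem 1.** Let Assumption 1 hold, and let (3) hold at $t=0$. The protocol (5)–(6) solves Problem 1 in each of the following cases:

- (a) $\bar\rho<\max\{2\pi/(3\tau),\,2\pi/\ell\}$;
- (b) $\bar\rho<\pi/\tau$ and $R(0)$ is untwisted;
- (c) the attitude funnel is common, $\mathcal G$ is foldable and $R(0)$ is untwisted;
- (d) $\bar\rho<\alpha_0(\mathcal G)$.

Conversely, if $R(0)$ is twisted and $\max_k\rho_k(t)\le2\pi/N$ for some $t$, then $\rho$ is not feasible from $R(0)$.

We first exclude stresses.

**Lemma 2.** An untwisted configuration with $\max_k\theta_k<\pi/\tau$ is not taut. A configuration with $\max_k\theta_k<\max\{2\pi/(3\tau),2\pi/\ell\}$ is untwisted and not taut.

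*Proof.* Let $H\supseteq\mathcal G$ be a chordal graph as in the definition of $\tau$. In the first claim, a positive lift has $\angle(q_i,q_j)<\pi/(2\tau)$ on the edges of $\mathcal G$, so $q_i\cdot q_j>0$ on the edges of $H$. It suffices to prove the following, by induction on the number of vertices:

*If $H$ is chordal, $q_i\cdot q_j>0$ on its edges, and nonnegative symmetric edge weights satisfy (8), then $q_i=q_j$ whenever $c_{ij}>0$.*

Take a vertex $v$ whose neighbors are pairwise adjacent. If all $c_{vj}$ vanish, delete $v$. Otherwise $\lambda_v=\sum_jc_{vj}\,q_v\cdot q_j>0$. For distinct $i,j\ne v$, put
$$c'_{ij}=c_{ij}+c_{iv}c_{vj}/\lambda_v.$$
These weights are supported on the edges of $H-v$, and
$$\sum_{j\ne i,v}c'_{ij}q_j=\sum_{j\ne v}c_{ij}q_j+c_{iv}\Big(q_v-\frac{c_{vi}}{\lambda_v}q_i\Big)=\Big(\lambda_i-\frac{c_{iv}^2}{\lambda_v}\Big)q_i.$$
By induction, $q_i=q_j$ whenever $c'_{ij}>0$. In particular, all $q_j$ with $c_{vj}>0$ coincide, and by (8) they equal $q_v$. This proves the first claim.

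Every cycle splits along chords into induced cycles, and signs multiply. If $\max\theta_k<2\pi/\ell$, then (7) applies to all induced cycles of $\mathcal G$. If $\max\theta_k<2\pi/(3\tau)$, the edges of $H$ have angles below $2\pi/3$, and (7) applies to all triangles of $H$. In both cases $R$ is untwisted. Both thresholds are at most $\pi/\tau$ by Proposition 1, so the first claim applies. ∎

**Lemma 3.** On a foldable graph, no untwisted configuration has a stress supported on the edges of largest angle.

*Proof.* Otherwise there are a positive lift and $\kappa\in(0,1)$ such that $q_i\cdot q_j\ge\kappa$ on all edges, with equality where $c_{ij}>0$. Let $v$ fold onto $u$. We show that nonzero weights with the same properties exist on $\mathcal G-v$.

This is clear if all $c_{vj}$ vanish. Otherwise $\lambda_v=\kappa\sum_jc_{vj}>0$, and
$$\lambda_v\,q_u\cdot q_v=\sum_jc_{vj}\,q_u\cdot q_j\ge\kappa\sum_jc_{vj}=\lambda_v.$$
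Thus $q_u=q_v$. Each $j$ with $c_{vj}>0$ then differs from $u$, is adjacent to $u$, and has $q_u\cdot q_j=\kappa$. Adding $c_{vj}$ to $c_{uj}$ and deleting $v$ preserves (8).

Repeating this gives nonzero edge weights on a single vertex, which is absurd. ∎

*Proof of Theorem 1.* Consider a maximal solution on $[0,T)$ in the open set where $m_k>0$, $m'_k>0$ and $\|e_{v_i}\|<\rho_{v_i}$. On this interval, $v_i-v_{i,\mathrm{des}}=e_{v_i}-n_i$ is bounded. All bounds below are independent of $T$.

*Attitudes.* Let $\mathcal X$ be the set of configurations with $\max\theta_k\le\bar\rho$, restricted to the untwisted ones in cases (b) and (c). It is compact and contains $R(t)$. Put $w_k=\delta/m_k$ and $g=\sum w_ka_k=\omega_{\mathrm{des}}$.

We claim that $\sum w_k\le\Gamma(1+\|g\|)$ for all $R\in\mathcal X$, $t\ge0$ and $\delta\in(0,1]$ with positive margins, where $\Gamma$ depends only on $\mathcal G$ and $\rho$. If not, there is a sequence along which $\sum w_k\to\infty$ and $\|g\|/\sum w_k\to0$. After passing to a subsequence,
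$$R\to\hat R\in\mathcal X,\qquad \frac{w}{\sum_k w_k}\to\hat w,\qquad \rho_k(t)\to\hat\rho_k>0.$$
Then $\sum\hat w_ka_k(\hat R)=0$ and $\theta_k(\hat R)\le\hat\rho_k$. If $\hat w_k>0$, then $m_k=\delta/w_k\to0$, so $\theta_k(\hat R)=\hat\rho_k$. Hence $\hat w$ is a stress, and in case (c) it is supported on the edges of largest angle. This contradicts Lemma 2, Lemma 3 or the definition of $\alpha_0$.

The other two inequalities in (1) follow from (4), the boundedness of $\omega-g$, and the smoothness of $a_k$ as a function of $R$. By Lemma 1, $\omega$ is bounded and the $m_k$ are bounded away from zero.

*Positions.* Fix $t$ and choose a representative in each cluster. Define auxiliary positions recursively, starting from $p'_s=p_s$. If $c$ represents a cluster, put
$$p'_x=p'_c+R_c(p_x^*-p_c^*)$$
for each $x$ in that cluster and for each representative $x$ of one of its children. If $k=(i,j)$ and $c,c'$ represent the clusters of $i,j$, then
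$$p'_j-p'_i=R_cb_k+(R_{c'}-R_c)(p_j^*-p_{c'}^*).$$
Here $d(c,i)\le\Delta$, $d(c,c')\le\Delta+1$ and $d(j,c')\le\Delta$. Thus $e'_k:=R_i^\top(p'_j-p'_i)-b_k$ satisfies
$$\|e'_k\|\le\Delta(\Delta+2)\,\bar b\max_{k'}\rho_{k'}(t)\le\sigma_k-c_0.$$

Let $y_i=R_i^\top(p'_i-p_i)$. The stacked vector $y$ is uniformly bounded, because $y_s=0$ and all $e_k,e'_k$ are bounded. Furthermore,
$$a'_k\cdot y=2e_k\cdot(e_k-e'_k)\ge\|e_k\|^2-\|e'_k\|^2\ge c_0^2-m'_k.$$
With $w'_k=\delta/m'_k$ and $g'=\sum w'_ka'_k=v_{L\mathrm{des}}$, this gives $c_0^2\sum w'_k\le\|y\|\|g'\|+K$. The other inequalities in (1) follow from (4) and the boundedness of $e_k$, $\omega$ and $v_L-g'$. By Lemma 1, $v_L$ is bounded and the $m'_k$ are bounded away from zero.

*Velocities.* It follows that $f_i$, $\dot n_i$ and $\dot v_{i,\mathrm{des}}$ are bounded. For $m''_i=\rho_{v_i}^2-\|e_{v_i}\|^2$, equations (2) and (6) give
$$\dot m''_i=2\gamma_i\,e_{v_i}^\top M_i^{-1}e_{v_i}/m''_i+\text{bounded terms}.$$
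This is positive when $m''_i$ is small, since then $\|e_{v_i}\|^2\ge\frac12\inf\rho_{v_i}^2$. So $m''_i$ is bounded away from zero and $u_i$ is bounded. The positions grow at most linearly, and hence $T=\infty$.

*Converse.* A motion satisfying (3a) preserves signs. When all $\theta_k<2\pi/N$, every cycle has sign $+1$ by (7). ∎

### 4.2 Infeasibility Analysis

**Theorem 2.** There is a universal constant $C$ with the following property. Every connected graph with $C/\tau<\pi$ has an exponential attitude funnel of opening at most $C/\tau$ that is not feasible from a nonempty open set of initial attitudes inside it. Consequently, every connected graph satisfies
$$\frac{2\pi}{3\tau}\le\alpha(\mathcal G)\le\frac{C}{\tau}.$$

Twisting alone cannot prove this, since on a grid every configuration with small angles is untwisted. We need a net that holds $\mathbb S^3$, and it must be planar in order to fit into a grid.

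Let $\mathcal B$ be the hexagonal bipyramid: a cycle on $\{0,\dots,5\}$ and two further vertices $A,B$, each joined to the whole cycle. This graph is planar.

**Lemma 4.** There are points $z_\mu\in\mathbb S^3$, indexed by the vertices of $\mathcal B$, and $\epsilon_0>0$ with the following property. Let $y_\mu(t)\in\mathbb S^3$ be continuous, with $\angle(y_\mu(0),z_\mu)\le\epsilon_0$ and
$$\angle(y_\mu(t),y_\nu(t))\le\angle(z_\mu,z_\nu)+\epsilon_0$$
for all edges $\mu\nu$ and all $t\ge0$. Then $\angle(y_A(t),y_B(t))>\pi/4$ for all $t\ge0$.

*Proof.* *A positive stress.* Identify $\mathbb R^4=\mathbb C\times\mathbb R\times\mathbb R$, let $\zeta=e^{2\pi\mathrm i/3}$, and put $X_A=(0,1,0)$ and $X_B=(0,0,1)$. Give the cycle edges weight $c_{j,j+1}=1$, and choose the remaining data as follows.

| | $X_j$ | $c_{Aj}$ | $c_{Bj}$ |
|---|---|---|---|
| $j$ even | $(\zeta^j,1,1)$ | 9 | 5 |
| $j$ odd | $(\zeta^j,-5,-3)$ | 3 | 1 |

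Direct substitution gives
$$\sum_\nu c_{\mu\nu}X_\nu=\lambda_\mu X_\mu,\qquad \lambda_j=-1,\quad\lambda_A=-18,\quad\lambda_B=6.\tag{9}$$
Define the quadratic form
$$E(Y)=\sum_\mu\lambda_\mu\|Y_\mu\|^2-2\sum_{\text{edges }\mu\nu}c_{\mu\nu}\,Y_\mu\cdot Y_\nu.$$
By (9), $E(Y+LX)=E(Y)$ for every linear map $L$ of $\mathbb R^4$, applied to each vertex.

*Flexes.* A *flex* of $X$ is a family $\xi_\mu\in\mathbb R^4$ with $\xi_\mu\cdot X_\mu=0$ at all vertices and $\xi_\mu\cdot X_\nu+\xi_\nu\cdot X_\mu=0$ on all edges. It is *trivial* if $\xi=LX$ with $L$ skew-symmetric. Put
$$\varphi(\xi)=\xi_A\cdot X_B+\xi_B\cdot X_A.$$
Suppose that a flex has $\varphi(\xi)=0$. The vectors $X_A,X_B,X_j,X_{j+1}$ form a basis, and the linear map $L_j$ sending them to $\xi_A,\xi_B,\xi_j,\xi_{j+1}$ is skew-symmetric. The difference $L_j-L_{j+1}$ is skew-symmetric and vanishes on a hyperplane, so it is zero. Hence $\xi$ is trivial. Modulo trivial flexes, the flexes therefore form a space of dimension at most one.

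*Squeezing.* Let $D=\operatorname{diag}(1,1,\epsilon,1)$ and $Z=DX$. Then $Z$ also satisfies (9). Its flexes are the families $D^{-1}\xi$, where $\xi$ is a flex of $X$, and this correspondence preserves triviality.

Suppose that $X$ has a nontrivial flex $\xi$. Subtracting a trivial flex, we may assume $\xi_A=0$. The flex equations then show that the third coordinate of $\xi_\mu$ vanishes for all $\mu\ne B$. At $B$ it equals $\varphi(\xi)\ne0$. Therefore
$$E(D^{-1}\xi)=6\,\varphi(\xi)^2/\epsilon^2+\text{a term independent of }\epsilon.$$
So we can fix $\epsilon>0$ such that $E$ is positive on every nontrivial flex of $Z$.

*Isolation.* Let $\mathcal Y$ be the compact set of all $Y$ with $\|Y_\mu\|=\|Z_\mu\|$ at all vertices and $Y_\mu\cdot Y_\nu\ge Z_\mu\cdot Z_\nu$ on all edges. We claim that the orbit $O(4)Z$ is open in $\mathcal Y$.

If not, some sequence $Y^n\in\mathcal Y$ outside the orbit approaches it. After orthogonal transformations, $Z$ is a point of the orbit nearest to $Y^n$. A subsequence of $(Y^n-Z)/\|Y^n-Z\|$ then converges to a unit vector $\xi$ orthogonal to the trivial flexes. It satisfies $\xi_\mu\cdot Z_\mu=0$, and $\xi_\mu\cdot Z_\nu+\xi_\nu\cdot Z_\mu\ge0$ on edges. By (9), the $c_{\mu\nu}$-weighted sum of the latter quantities is $\sum\lambda_\mu\,\xi_\mu\cdot Z_\mu=0$. All weights are positive, so $\xi$ is a nontrivial flex and $E(\xi)>0$. On the other hand,
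$$E(Y^n-Z)=E(Y^n)\le E(Z)=0,$$
which gives $E(\xi)\le0$. This proves the claim.

*Conclusion.* Put $z_\mu=Z_\mu/\|Z_\mu\|$. The configurations in $(\mathbb S^3)^8$ with no edge longer than in $z$ split into two disjoint compact sets: the orbit of $z$ and the rest. Choose disjoint open neighborhoods $U$ and $U'$ of these sets. Since $z_A\perp z_B$, we may require $\angle(y_A,y_B)>\pi/4$ on $U$. By compactness, for small $\epsilon_0$ every path as in the statement starts in $U$ and stays in $U\cup U'$. Hence it stays in $U$. ∎

Next we show that every graph with large $\Delta$ carries either a twist or a copy of this net, with small errors on all edges.

**Lemma 5.** There are universal constants $n$ and $\Lambda$ such that, if $r\ge3$ is an integer and $\Delta\ge17n^3r$, then one of the following holds.

- (i) There is a twisted configuration with $\max_k\theta_k\le2\pi/r$.
- (ii) There are a map $q:\mathcal N\to\mathbb S^3$ with $\angle(q_i,q_j)\le\Lambda/r$ on all edges, and vertices $i_\mu$ with $q_{i_\mu}=z_\mu$. For each edge $\mu\nu$ of $\mathcal B$, the distances $\angle(q_i,q_j)$ along some path from $i_\mu$ to $i_\nu$ sum to at most $\angle(z_\mu,z_\nu)$.

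*Proof.* Let $n$ be given by Proposition 2 for the graph obtained by subdividing each edge of $\mathcal B$ once.

*A split cluster gives a twist.* Suppose that a cluster of height $h_0$ is the union of nonempty sets $V_1,V_2$ with $d(V_1,V_2)>r$. Let $U$ be the component of $\{h\ge h_0\}$ containing it. Put
$$q_x=\exp\big(\mathrm i\pi\min\{1,d(x,V_1)/r\}\big)\ \text{ for }x\in U,\qquad q_x=1\ \text{ otherwise}.$$
Edges within $U$ have $\theta_k\le2\pi/r$ and positive inner product. An edge leaving $U$ starts in $V_1$, where $q=1$, or in $V_2$, where $q=-1$, so it has $\theta_k=0$. A walk from $V_1$ to $V_2$ inside $U$, closed through the root outside $U$, has sign $-1$. This gives (i).

We may therefore assume that any two vertices of a cluster are joined by a chain in that cluster with steps of $d$-length at most $r$.

*Columns.* Take $u,v$ in a cluster of height $h_0$ with $d(u,v)=\Delta$, and call $h_0-h(x)$ the *depth* of $x$. Put $T=7n^2r$ and $F=2T+3r$. Note that $nF\le\Delta$ and $h_0\ge\Delta/2\ge T$.

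Along a chain from $u$ to $v$, choose $x_1,\dots,x_n$ with
$$(j-1)F\le d(u,x_j)<(j-1)F+r.$$
Let the *column* $P_j$ be the initial segment of length $T$ of a shortest path from $x_j$ to $s$. Distinct columns are at distance greater than $F-r-2T=2r$. At each depth, their $n$ vertices lie in one cluster.

*Rungs.* For $m=1,\dots,n(n-1)$, a *rung at level $m$* is a walk joining two columns whose vertices all have depth within $2r$ of $7rm$ and distance greater than $r$ from the other columns.

For any partition of the columns into two nonempty classes, some rung at level $m$ joins the classes. To see this, take a chain in the cluster of depth $7rm$ from a column of the first class to one of the second. Join consecutive points by shortest paths. On the resulting walk, let $y$ be the first vertex within distance $r$ of the second class. Let $x$ be the last earlier vertex within distance $r$ of the first class. Extend the subwalk from $x$ to $y$ by shortest paths to the nearest columns. This is a rung, because columns are more than $2r$ apart.

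Divide the levels into $n$ blocks of $n-1$ consecutive levels. By the preceding paragraph, we can choose one rung per level so that the rungs of each block connect all columns.

*The minor.* Form a graph $W$ on the pairs $(j,m)$. It has the *vertical* edges $(j,m)(j,m+1)$. For each $m$ it also has one *horizontal* edge $(j,m)(j',m)$, where $P_j,P_{j'}$ are the columns joined by the chosen rung. The columns and the blocks form two families as in Proposition 2, so $W$ has the subdivided $\mathcal B$ as a minor.

The edges of $\mathcal B$ are thus represented by internally disjoint paths of length at least two. Horizontal edges form a matching, so each such path contains a vertical edge. Absorb the rest of the path into the two branch sets at its ends. We obtain disjoint connected sets $W_\mu$ such that a vertical edge joins $W_\mu$ to $W_\nu$ for each edge $\mu\nu$ of $\mathcal B$. Label the vertices of $W_\mu$ by $z_\mu$, and all other vertices of $W$ by $z_A$.

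*The map.* Fix, independently of $\mathcal G$, a minimizing arc between each two of the points $z_\mu$. On $P_j$, let $q$ equal the label of $(j,m)$ at depths within $3r$ of $7rm$. Between consecutive such windows, let $q$ traverse the fixed arc at constant speed. Before the first window and after the last, keep $q$ constant. On each chosen rung whose two ends have the same label, let $q$ equal that label.

This partial map is well defined and $(\pi/r)$-Lipschitz for $d$. Only pairs at distance at most $r$ need checking, and there are three cases.

- Two column vertices lie on the same column, where $q$ is $(\pi/r)$-Lipschitz in the depth.
- Two rung vertices lie on the same rung, because rungs of different levels differ in depth by at least $3r$.
- A column vertex within distance $r$ of a rung lies on one of its end columns, in the window of its level. The two values then agree.

All values lie in a fixed finite union of arcs. Stereographic projection from a fixed point outside this union is Lipschitz on the union, and its inverse is Lipschitz on $\mathbb R^3$. Real-valued Lipschitz functions extend from any subset of a metric space with the same constant. Extending the three projected coordinates and mapping back gives a $(\Lambda/r)$-Lipschitz map $q$ on $\mathcal N$, with $\Lambda$ universal.

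Finally, choose $(j,m)\in W_\mu$ and let $i_\mu$ be the vertex of $P_j$ at depth $7rm$. For an edge $\mu\nu$, follow $W_\mu$, the joining vertical edge, and $W_\nu$. Along the corresponding walk in $\mathcal G$, the map $q$ is constant except for one traversal of a minimizing arc. Deleting loops gives the path required in (ii). ∎

*Proof of Theorem 2.* Put $\Lambda'=\max\{2\pi,2\Lambda\}$ and $r=\lfloor\Delta/(17n^3)\rfloor$. Since $\Delta\ge\tau-1$, we can choose $C$ so large that $C/\tau<\pi$ implies $r>2\Lambda'$ and $2\Lambda'/r\le C/\tau$.

Lemma 5 yields a configuration $R^*$ with $\max\theta_k\le\Lambda'/r$. In case (ii) it is the configuration represented by $q$, and $q$ is a positive lift. Take
$$0<\epsilon<\min\{\Lambda'/r,\ \epsilon_0/N,\ 1/N\},$$
and let $\rho_k$ decrease exponentially from $\theta_k(R^*)+\epsilon$ to $\epsilon/2$. The opening is at most $C/\tau$, and all configurations near $R^*$ lie inside the funnel.

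In case (i), these configurations are twisted, and the converse part of Theorem 1 applies.

In case (ii), suppose that a motion starting near $R^*$ satisfies (3a). Lift it continuously to $q(t)$, with $q(0)$ near $q$. The lift stays positive, so no edge ever exceeds its spherical length in $q$ by more than $\epsilon/2$. Hence $y_\mu(t)=q_{i_\mu}(t)$ satisfies the hypotheses of Lemma 4. Eventually all $\theta_k<\epsilon$, and then $\angle(y_A,y_B)\le N\epsilon/2<\pi/4$. This contradicts Lemma 4.

The lower bound on $\alpha(\mathcal G)$ follows from Theorem 1(a), applied with wide constant position funnels. ∎

The capture angle can sometimes be computed exactly.

**Corollary 1.** Trees have $\alpha=\pi$. All other connected graphs have $\alpha\le2\pi/3$, with equality for chordal graphs. The cycle on $N$ vertices has $\alpha=2\pi/N$. The minimum of $\alpha$ over the connected induced subgraphs of $\mathcal G$ with at least one edge is $2\pi/\ell$.

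*Proof.* The lower bounds follow from Theorem 1(a). By the converse part of that theorem, any twisted configuration gives $\alpha\le\max_k\theta_k$.

If $\mathcal G$ has a cycle, rotate two consecutive vertices of it by $2\pi/3$ and $4\pi/3$ about one axis, and leave all other agents at $I_3$. This configuration is twisted, with largest angle $2\pi/3$. On a cycle graph of length $\ell$, the rotations by $2\pi j/\ell$ about one axis are twisted, with all angles $2\pi/\ell$. ∎

The last statement gives the exact threshold for a team from which any agents may be absent.

### 4.3 Bounded Angular Velocities

The constant $C$ produced above is very large. A sharper statement holds if one bound on the angular velocities must serve all initial attitudes.

**Theorem 3.** For every connected graph, the following hold.

- (a) Suppose that $\bar\rho<\alpha_0(\mathcal G)$ and $\delta\le\min_k\{1,m_k(0),m'_k(0)\}$, in the setting of Theorem 1. Then $\|\omega(t)\|$ has a bound that depends only on $\mathcal G$, $\rho$ and the suprema of $\rho_{v_i}$ and $\|n_i\|$.
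- (b) For each $\alpha\in(\alpha_0(\mathcal G),\pi]$, there is an exponential funnel of opening less than $\alpha$ with the following property. For every $\bar\omega<\infty$, some initial attitude inside it admits no motion satisfying (3a) with $\|\omega\|\le\bar\omega$.
- (c) $2\pi/(3\tau)\le\alpha_0(\mathcal G)\le30/\tau$.

*Proof.* (a) We have $w_k(0)\le1$, so $\|g(0)\|\le\sqrt2K$. The constant $\Gamma$ in the attitude part of the proof of Theorem 1 depends only on the stated data, and Lemma 1 applies. Since also $w'_k(0)\le1$, the initial references stay bounded as the initial margins shrink. Thus $\rho_{v_i}$ need not grow.

(b) Let $R^*$ be taut with $\max\theta_k<\alpha$. Put $\beta_k=\theta_k(R^*)$ if this is positive, and $\beta_k=\alpha/2$ otherwise. Define
$$\mathcal C=\{R:\theta_k\le\beta_k\ \forall k\},\qquad\mathcal O=\{R:\theta_k<\beta_k\ \forall k\}.$$
Let $\mathcal Z\subset\mathcal C$ consist of the configurations with a stress supported on the *active* edges, those with $\theta_k=\beta_k$. This set is compact and contains $R^*$. At each point of $\mathcal C\setminus\mathcal Z$, Gordan's alternative gives a direction that strictly decreases all active angles. Hence $\mathcal C=\mathcal Z\cup\overline{\mathcal O}$.

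Suppose first that $\mathcal Z\cap\overline{\mathcal O}=\emptyset$. For small $\epsilon$, compactness shows that no path in $\{\theta_k\le\beta_k+\epsilon\ \forall k\}$ joins $\mathcal Z$ to $\mathcal O$. The funnel decreasing exponentially from $\beta_k+\epsilon$ to $\beta_k/2$ is then not feasible from $R^*$.

Otherwise, take $\hat R\in\mathcal Z\cap\overline{\mathcal O}$ with a stress $w$ on its active edges. Let $\rho_k$ decrease exponentially from $\beta_k$. Suppose that one bound $\bar\omega$ served all initial attitudes in $\mathcal O$. The Arzelà–Ascoli theorem would give a Lipschitz motion from $\hat R$ with $\theta_k(t)\le\rho_k(t)$ on $[0,1]$.

The function $\Phi=\sum w_k\cos\theta_k$ has a critical point at $\hat R$, so $\Phi(R(t))-\Phi(\hat R)=O(t^2)$. But this difference is at least $\sum w_k(\cos\rho_k(t)-\cos\beta_k)$, which has positive derivative at $t=0$. This is a contradiction.

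(c) The lower bound is Lemma 2. If $\Delta\le8$, then $\tau\alpha_0\le9\pi<30$. So let $\Delta\ge9$, and take $u,v$ in a cluster of height $h_0$ with $d(u,v)=\Delta$. With $\operatorname{sat}x=\min\{1,\max\{0,x\}\}$, define
$$\phi_x=\pi\operatorname{sat}\frac{3(h_0-h(x))}{\Delta},\qquad\psi_x=\pi\operatorname{sat}\Big(\frac{3d(u,x)}{\Delta}-1\Big),$$
$$q_x=\cos\phi_x+\sin\phi_x\,(\mathrm i\cos\psi_x+\mathrm j\sin\psi_x).$$
Adjacent vertices satisfy $\angle(q_x,q_y)\le3\sqrt2\,\pi/\Delta<\pi/2$.

Follow a breadth-first tree from $u$ and from $v$ to their first common ancestor, whose depth is at least $\Delta/2$. Close these two branches to a cycle by a path in $\{h\ge h_0\}$, on which $q=1$. At depths up to $\Delta/3$, we have $\psi=0$ on the branch of $u$ and $\psi=\pi$ on the branch of $v$. At greater depths, $q=-1$. The cycle therefore runs once, weakly monotonically, around the great circle $e^{\mathrm i\mathbb R}$.

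An arbitrarily small perturbation along this circle makes it strictly monotone. Then $w_k=1/\sin\theta_k$ on the cycle, and $w_k=0$ elsewhere, is a stress. Hence
$$\tau\alpha_0\le(\Delta+1)\,\frac{6\sqrt2\,\pi}{\Delta}<30.\qquad∎$$

## 5 Examples

The following examples are consequences of the theorems; no simulations are used. The position funnels are assumed to satisfy Assumption 1.

**Braced chains.** Let $N\ge3$, and join agents $i\neq j$ whenever $|i-j|\le3$. The diameter is about $N/3$, so the convex-ball condition guarantees only errors of order $1/N$ between neighbors. The graph is chordal, so its capture angle is $2\pi/3$ for all $N$. For any opening below $\pi$, the protocol succeeds if every triangle initially has sign $+1$. Otherwise no motion can satisfy a funnel that closes below $2\pi/N$.

**Grids with individual funnels.** Root the $L\times L$ grid at a corner. The antidiagonal is a cluster, so $\Delta=2(L-1)$ and $\tau$ is of order $L$. The capture angle is therefore of order $1/L$, whereas each spanning tree has capture angle $\pi$. Every configuration with angles below $\pi/2$ is untwisted, because unit squares generate all cycles. Thus the loss is not caused by winding.

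**Grids with a common funnel.** The grid is foldable. Delete each row from left to right, folding $(x,y)$ onto $(x+1,y+1)$ and the last vertex onto its only neighbor; the final row is a path. By Theorem 1(c), every common funnel of opening at most $\pi/2$ is enforced from every initial state inside it, whatever $L$ is. For larger openings it suffices that all unit squares initially have sign $+1$. Adding the diagonals from $(x,y)$ to $(x+1,y+1)$ gives the same conclusions with $2\pi/3$ and triangles.

## 6 Conclusions and Future Work

For edge-dependent attitude funnels, the tree assumption of [1] is necessary for capture angle $\pi$. In general, the capture angle is inversely proportional to the tree-length, up to universal constants. A decentralized, model-free protocol comes within a constant factor of what any continuous motion can achieve. Under a uniform bound on the angular velocities, its threshold is exactly optimal.

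Open questions include the best constant $C$, a characterization of the graphs on which common funnels have a size-independent capture angle, directed sensing graphs, and the addition of collision avoidance between all pairs of agents.

## References

[1] C. K. Verginis, A. Nikou, D. V. Dimarogonas. Robust formation control in SE(3) for tree-graph structures with prescribed transient and steady state performance. *Automatica* 103, 2019. arXiv:1803.07513.

[2] C. P. Bechlioulis, G. A. Rovithakis. Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Trans. Autom. Control* 53, 2008.

[3] A. Ilchmann, E. P. Ryan, C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7, 2002.

[4] J. G. Lee, T. Berger, S. Trenn, H. Shim. Edge-wise funnel output synchronization of heterogeneous agents with relative degree one. arXiv:2110.05330.

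[5] F. Mehdifar, C. P. Bechlioulis, F. Hashemzadeh, M. Baradarannia. Prescribed performance distance-based formation control of multi-agent systems. *Automatica* 119, 2020.

[6] J. Schaa, M. Charitidou, D. V. Dimarogonas, T. Berger. Distance-based formation control with prescribed performance for higher-order multi-agent systems. arXiv:2608.12896.

[7] F. Lin, M. Wang, H. Su, A. Tayebi. Distributed hybrid feedback for global pose synchronization of multiple rigid body systems on SE(3). arXiv:2603.22773.

[8] R. Tron, B. Afsari, R. Vidal. Riemannian consensus for manifolds with bounded curvature. *IEEE Trans. Autom. Control* 58, 2013.

[9] J. Thunberg, W. Song, E. Montijano, Y. Hong, X. Hu. Distributed attitude synchronization control of multi-agent systems with switching topologies. *Automatica* 50, 2014.

[10] R. Tron, B. Afsari, R. Vidal. Intrinsic consensus on SO(3) with almost-global convergence. *IEEE Conf. Decision and Control*, 2012.

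[11] J. Markdahl. Synchronization on Riemannian manifolds: multiply connected implies multistable. *IEEE Trans. Autom. Control* 66, 2021.

[12] R. Niu. When does loop topology determine synchronization? arXiv:2612.23868.

[13] Y. Dourisboure, C. Gavoille. Tree-decompositions with bags of small diameter. *Discrete Math.* 307, 2007.

[14] F. Dörfler, F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I* 60, 2013.

[15] R. Nowakowski, P. Winkler. Vertex-to-vertex pursuit in a graph. *Discrete Math.* 43, 1983.

[16] H. Wu, U. Brandes. Benign nonconvexity of synchronization landscape induced by graph skeletons. arXiv:2512.21935.

[17] R. Connelly, W. Whiteley. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.* 9, 1996.

[18] R. Connelly, Z. Zhang. Spiderwebs on the sphere and an isoperimetric theorem. arXiv:2505.22336.

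[19] T. Kajigaya. Nonexistence of stable discrete maps into some homogeneous spaces of nonnegative curvature. arXiv:2306.14098.

[20] D. Weißauer. Algebraically grid-like graphs have large tree-width. arXiv:1802.05158.

[21] S. Albrechtsen, M. Hamann. A coarse Halin grid theorem with applications to quasi-transitive, locally finite graphs. Preprint, 2025.

[22] N. Robertson, P. D. Seymour. Graph minors V: Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.

[23] P. D. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58, 1993.
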